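# The Cost of Sell-Out Feedback in Competitive Markets

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller of a perishable good can raise her price when she sells out and lower it otherwise. Nakhe (2017) states an $O(\sqrt T)$ regret bound for such a rule in markets with Constant Elasticity of Substitution (CES) utilities. We determine how much revenue any algorithm can guarantee from this one bit against arbitrary rival prices. Suppose the seller's optimal revenue per round lies in $[r,R]$. For CES buyers with parameter $\rho\in(0,1)$, the optimal approximation ratio with respect to the best fixed price is
$$(1+o(1))\sqrt{\tfrac{\rho}{2}\ln (R/r)}\qquad\text{as }R/r\to\infty .$$
For markets with price elasticity in $[E_{\min},E_{\max}]$, we determine the ratio within a factor of five for all parameter values. Its limit is exactly $(1-1/E_{\max})/(1-1/E_{\min})$. Sublinear regret can be guaranteed only if $E_{\min}=E_{\max}$, and the optimal rate is then $\tilde\Theta(T^{2/3})$. As a side result, we show that a seller who uses the value of her demand has optimal regret $\tilde\Theta(\sqrt T)$ in CES markets with any number of buyers.

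## 1 Introduction

A seller in a competitive market faces a demand curve that moves whenever a rival changes a price. Estimating this dependence is hard, so pricing rules that need little information are attractive. The simplest signal is whether the supply sold out. When demand is elastic, revenue is maximized at the price that clears the supply, and this signal always points towards the optimal price of the round.

Nakhe [12] builds two algorithms on this observation. The first is a modified Online Gradient Descent (OGD) that uses only the sell-out bit. Its stated regret in CES markets is $O(\sqrt T)$, and neither the theorem nor its proof restricts the rivals' prices. The second smooths the bit over a narrow range of demands. It is analyzed for iso-elastic markets in which all sellers use it, and varying elasticity is left open.

We ask how far any algorithm can go with this feedback. Over time, the bit reveals the distribution of the clearing price. It never reveals how much is lost by exceeding that price, and the best fixed price depends on both.

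**Contribution:** Our results use the quantities
$$\ell=\ln\frac Rr,\qquad \delta=1-\frac{E_{\min}}{E_{\max}},\qquad A=\sqrt{\frac{\delta\ell}{2}},\qquad \lambda=\frac{1-1/E_{\max}}{1-1/E_{\min}} .$$
Here $\lambda$ is the ratio of the monopoly markups $E/(E-1)$ at the two extreme elasticities. It is infinite when $E_{\min}=1$.

1) We prove lower bounds for all algorithms that use the sell-out bit, even if they know the market (Section 4). Two CES buyers force an approximation ratio of $\frac15\min\{\lambda,1+A\}$, and a ratio tending to $\lambda$ as $\ell\to\infty$. Many buyers with a common parameter $\rho$, for which $\delta=\rho$, force a ratio of $A-\frac12\ln A-2$. Smoothing the bit does not remove the loss.

2) We give an algorithm with ratio $\min\{\lambda,1+A\}$ in every market (Section 5). Both the limit $\lambda$ and the leading constant for CES markets are therefore exact.

3) We find the regret exponent where the ratio is one (Section 6). With the bit, it is $2/3$ in iso-elastic markets and for a single known CES buyer. With the value of the demand, it is $1/2$ in general CES markets.

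For CES markets with parameter $\rho$, the bit roughly takes the square root of the ratio available without feedback.

| Feedback used | Optimal ratio |
|---|---|
| None | $1+\rho\ell$ |
| Sell-out bit | $(1+o(1))\sqrt{\rho\ell/2}$ |
| Value of the demand | $1$, with regret $\tilde\Theta(\sqrt T)$ |

In particular, the bound in [12, Section 3] fails against arbitrary rivals, and no other use of the same feedback repairs it. Our lower bounds do not address the case where all sellers run the same algorithm, which is the setting of the $T^{1/4}$ bounds in [12].

### Related Work

In the posted-price model of Kleinberg and Leighton [10], the feedback is also one bit, but that bit determines the revenue. Revenue is likewise observed in recent work on censored demand, such as that of Zhang, Wang and Luo [15]. In inventory control, the stock-out indicator gives a gradient of the cost [8]. Sublinear regret is possible in all these models. Cheung, Hoefer and Nakhe [5] show that sellers who all follow tâtonnement track the equilibrium of a changing CES market.

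Approximation ratios are standard in robust pricing. Eren and Maglaras [7] obtain a logarithmic ratio when only the range of valuations is known. Allouah, Bahamou and Besbes [1] treat a seller who knows one point of a demand curve, and bound the curve by extremal envelopes. Our seller learns one point on each of many curves. We are not aware of earlier bounds on the ratio for this feedback.

Rustichini [14] and Mannor, Perchet and Stoltz [11] study general games in which feedback does not determine payoffs. Our online algorithm follows their use of worst-case payoffs, together with Blackwell approachability [2]. The new ingredients are the inequality of Lemma 4 and the construction that matches it. The $T^{2/3}$ lower bound uses the revealing-action argument of Cesa-Bianchi, Lugosi and Stoltz [4]. The algorithm for demand feedback builds on linear and kernel bandits [3, 13], with one estimator per scale to handle the kink in the revenue curve.

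## 2 Static Market Model

We follow one seller in the market of [12]. She has supply $w$ in every round and earns $p\min\{x,w\}$ when she posts price $p$ and the demand is $x$. The rivals' prices form a sequence that is fixed in advance and hidden from her.

We choose units so that $w=r=1$, and let $R>1$. We impose the following assumptions of [12] on this seller, for every rival profile that may occur.

a) Her clearing price, which equals her optimal revenue, lies in $[1,R]$.

b) On $[1,R]$, the price elasticity of her demand lies in $[E_{\min},E_{\max}]$, where $E_{\min}\ge1$ and $E_{\max}>1$.

She posts prices in $[1,R]$. Other prices would earn no more than the nearer endpoint and would produce a bit known in advance.

**Notation:** We write $q=\ln p\in[0,\ell]$. The logarithm $y$ of the clearing price is the *clearing point*, so the seller sells out exactly when $q\le y$. Put
$$a=E_{\min}-1,\qquad b=E_{\max}-1,\qquad \rho=\frac{b}{1+b}.$$
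Then $\delta\le\rho$, with equality only if $a=0$. We also have $(1-\delta)b=a+\delta$ and $\lambda=1+\delta/a$.

**Revenue Curves:** The revenue in a round has the form
$$f(q)=e^y\kappa(q-y).$$
The *shape* $\kappa$ satisfies $\kappa(z)=e^z$ for $z\le0$, and $\ln\kappa$ is Lipschitz with slope in $[-b,-a]$ for $z\ge0$. The iso-elastic shape $K_\theta$ has $K_\theta(z)=e^{-\theta z}$ for $z\ge0$. Every shape is at least $K_b$, and $\int_{\mathbb R}K_\theta=1+1/\theta$. In particular, $\int_{\mathbb R}K_b=1/\rho$.

**CES Buyers:** A CES buyer with budget $B$ and *exponent* $\theta>0$ maximizes $\sum_j c_jx_j^{\theta/(1+\theta)}$, where $c_j\ge0$. She spends
$$\frac{B}{1+e^{\theta(q-v)}}\tag{1}$$
on our seller's good, where $v\in[-\infty,\infty]$ is determined by the rivals' prices. If she values only this good and one rival good, with equal weights, then $v$ is that rival's log-price. When all buyers have exponent $b$, their usual CES parameter is $\rho$ and assumption (b) holds with $a=0$.

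**Definition 1 (Ratio).** An *instance* is a market together with a set of rival profiles satisfying (a) and (b). A *sell-out algorithm* is a randomized pricing rule that knows the instance and $T$, and observes only whether $q_t\le y_t$. The ratio of the instance is the infimum of all $\Gamma$ for which some sell-out algorithm guarantees
$$\max_q\sum_{t=1}^T f_t(q)\le\Gamma\,\mathbb E\sum_{t=1}^T f_t(q_t)+o(T)$$
uniformly over sequences of these profiles. We write $\Gamma^*$ for the supremum over all instances with given $E_{\min},E_{\max},\ell$. We write $\Gamma_\rho$ for the supremum over CES instances with common parameter $\rho$ and given $\ell$.

The *regret* is $\max_q\sum_t f_t(q)-\mathbb E\sum_t f_t(q_t)$. Proofs omitted from the main text are in the Appendix.

## 3 Modified OGD

Modified OGD adds $t^{-1/2}$ to $q_t$ after a sell-out, subtracts it otherwise, and projects onto $[0,\ell]$. Its benchmark in [12] is the price that maximizes cumulative log-revenue.

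**Proposition 1.** *There is a market with one CES buyer and two sellers in which modified OGD earns at least $\frac{13}{55}T-O(\sqrt T)$ less than this benchmark.*

*Proof.* Let $B=3$, $\theta=1$ and $R=2$. The rival repeats a block of six rounds at price $1/2$ and five rounds at price $4$. Take $T$ to be a multiple of $11$. By (1), the spending is $3/(1+2p)$ in the low rounds and $12/(4+p)$ in the high rounds. The clearing prices are $1$ and $2$, and the elasticity lies in $[6/5,9/5]$.

The log-revenue of a block has slope at least $5-6\cdot\frac45>0$ in $q$. Hence the benchmark is $p=2$, which earns $68/5$ per block.

The algorithm is projected subgradient descent on the losses $|q-y_t|$. Zinkevich's bound [16], with comparator $0$, gives $\sum_t(|q_t-y_t|-y_t)\le O(\sqrt T)$. The summand is $q_t$ in low rounds and $-q_t$ in high rounds. Within a block starting at time $t$, the iterate moves by $O(t^{-1/2})$. It follows that $\sum_tq_t=O(\sqrt T)$. The algorithm therefore earns at most $\sum_te^{q_t}=T+O(\sqrt T)$, against $68T/55$. ∎

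The algorithm approaches the median clearing price. The analysis in [12] absorbs the unknown size of the gradient into the step size. The resulting step sizes are not monotone, so Zinkevich's telescoping sum no longer applies.

## 4 Cost of Sell-Out Feedback

### 4.1 Preliminaries

Let $y$ and $\xi$ be independent random variables, and let $f_{y,\xi}$ be a revenue curve with clearing point $y$. Define
$$Q=\frac{\mathbb E_\xi\max_q\mathbb E_y f_{y,\xi}(q)}{\max_q\mathbb E_\xi\mathbb E_y f_{y,\xi}(q)} .$$

**Lemma 1.** *An instance containing all the curves $f_{y,\xi}$ has ratio at least $Q$. This holds for any feedback that is a function of $q_t$ and $y_t$.*

*Proof.* Draw $\xi$ once, draw $y_1,y_2,\dots$ independently, and present $f_{y_t,\xi}$ in round $t$. The price $q_t$ depends only on $y_1,\dots,y_{t-1}$ and the algorithm's coins, so it is independent of $(y_t,\xi)$. Its expected revenue is thus at most the denominator of $Q$. The best fixed price earns at least $T$ times the numerator in expectation. ∎

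Call a curve *basic* if its spending function is
$$s(q)=e^y\,\frac{1+e^{\theta(y-v)}}{1+e^{\theta(q-v)}}\quad\text{with }v\in\mathbb R,\qquad\text{or}\qquad s(q)=e^{y-\theta(q-y)}.$$
The second, iso-elastic, form is the limit of the first as $v\to-\infty$.

**Lemma 2.** *Given finitely many basic curves, there is one CES market in which suitable rival profiles reproduce their clearing points exactly, and their spending functions to any prescribed accuracy in $C^1[0,\ell]$. The buyers use only the exponents of the given curves. If all curves are iso-elastic, one buyer and one rival per exponent suffice.*

Below, $(y,\xi)$ may have a density. The map $(y,\xi)\mapsto f_{y,\xi}\in C[0,\ell]$ will then be bounded and continuous outside a null set. By dominated convergence, rounding $y$ and $\xi$ to fine grids changes $Q$ arbitrarily little. So does a small uniform change in the curves, since the denominator of $Q$ is at least $1$. For basic curves, Lemmas 1 and 2 therefore give finite CES instances with ratio at least $Q-\epsilon$, for every $\epsilon>0$.

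### 4.2 A Hidden Window

Fix $0<k<\ell$. Let $y$ have density proportional to $e^{-y}$ on $[0,\ell]$, a truncated equal-revenue distribution. Let $\xi$ be uniform on $[0,\ell-k]$. If $u=y-\xi$ lies in $[0,k]$, the curve has a shape $\kappa_u$, chosen below to decay slowly. Otherwise it has the steepest shape $K_b$. Overpricing is thus cheap in a window that the seller cannot locate.

**Lemma 3.** *For this family,*
$$Q\ \ge\ \frac{\displaystyle\max_{0\le z\le k}\int_0^k\kappa_u(z-u)\,du}{\displaystyle\frac1\rho+\frac1{\ell-k}\int_0^k\!\int_0^\infty(\kappa_u-K_b)(z)\,dz\,du}.$$

*Proof.* Up to a common normalizing constant, $\mathbb E_yf_{y,\xi}(q)$ equals
$$\int_0^\ell K_b(q-y)\,dy+\int_0^k(\kappa_u-K_b)(q-\xi-u)\,du .$$
For the numerator, take $q=\xi+z$ and keep only the clearing points in the window. For the denominator, average over $\xi$ and extend the integrals over $y$ and $\xi$ to the whole line. This can only increase them, because $K_b\ge0$ and $\kappa_u-K_b\ge0$. ∎

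**Theorem 1.** *The following bounds hold already for markets with two CES buyers and three sellers.*

*a) If $E_{\min}<E_{\max}$, then $\Gamma^*>1$ for every $\ell>0$.*

*b) $\Gamma^*\ge\frac15\min\{\lambda,1+A\}$.*

*c) $\liminf_{\ell\to\infty}\Gamma^*\ge\lambda$.*

*Proof.* Clearly $\Gamma^*\ge1$, so assume $a<b$. Each part uses only the shapes $K_b$ and $K_\theta$ for one $\theta\in(a,b)$, so Lemma 2 needs two buyers and two rivals. The resulting elasticity is at most $E_{\max}$ because both exponents are at most $b$. It is at least $E_{\min}$ because $\theta>a$ and the approximation is in $C^1$.

(a) Let $\xi$ be uniform on $\{\theta,b\}$ and use the shape $K_\xi$. Let $y=\ell$ with probability $\phi$, and $y=0$ otherwise. Given $\xi$, price $p$ earns $\phi p+(1-\phi)p^{-\xi}$. This is convex in $p$ and equals $1$ at $p=1$. Choose $\phi\in(0,1)$ so that its average over $\xi$ is also $1$ at $p=R$. The denominator of $Q$ is then $1$. The numerator exceeds $1$, since $p=R$ earns more than $1$ when $\xi=\theta$.

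(b) Let $M=\min\{\lambda,1+A\}$. We may assume $M>5$. Take $k=(M-1)/\rho$, $\theta=1/k$ and $\kappa_u=K_\theta$. Then $\theta<\rho<b$. Also $\theta>a$, because $M-1\le\delta/a<\rho/a$ when $a>0$.

From $(M-1)^2\le\rho\ell/2$ we get $k^2\le\ell/(2\rho)$ and $k\le\ell/2$. Lemma 3 with $z=k$ gives
$$Q\ge\frac{(1-1/e)k}{1/\rho+2k^2/\ell}\ge\frac{(1-1/e)(M-1)}2>\frac M5 .$$

(c) Take $\kappa_u=K_\theta$, $k=\sqrt\ell$ and $z=k/2$. As $\ell\to\infty$, the bound of Lemma 3 tends to $(1+1/\theta)/(1+1/b)$. Now let $\theta\downarrow a$. ∎

For the sharp constant, we keep spending almost flat up to the end of the window and let it fall quickly afterwards.

**Theorem 2.** *Let $\rho\in(0,1)$ and $A=\sqrt{\rho\ell/2}\ge1$. Then $\Gamma_\rho\ge A-\frac12\ln A-2$.*

*Proof.* We may assume $A>2$. Put $k=\ell/A=2A/\rho$ and $m=k+(\ln A)/b$. For $z\ge0$ let
$$\kappa_u(z)=\frac{1+e^{b(u-m)}}{1+e^{b(z+u-m)}} .$$
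These are basic curves with exponent $b$ and $v=\xi+m$. All buyers in Lemma 2 therefore have parameter $\rho$.

We have $\kappa_u(k-u)\ge1/(1+e^{b(k-m)})=A/(A+1)$. So the numerator in Lemma 3 is at least $kA/(A+1)$.

For the denominator, put $h=b(m-u)\ge0$. Then
$$b\int_0^\infty\kappa_u=(1+e^{-h})\ln(1+e^h)\le h+he^{-h}+2\ln2\le h+2 .$$
Hence $\int_0^\infty(\kappa_u-K_b)\le m-u+1/b$. Since $\ell-k=k(A-1)$ and $b\ge\rho$, the denominator is at most
$$\frac1\rho+\frac{k/2+(1+\ln A)/b}{A-1}\le\frac{2A+\ln A}{\rho(A-1)} .$$
Combining the two estimates,
$$Q\ge A\cdot\frac{A-1}{A+1}\cdot\frac{2A}{2A+\ln A}\ge A\Big(1-\frac2A\Big)\Big(1-\frac{\ln A}{2A}\Big)\ge A-2-\frac{\ln A}2 .\qquad∎$$

### 4.3 Smoothed Feedback

The smoothed gradient of [12] depends only on the demand clipped to an interval $[\mathsf X,w]$, where $\mathsf X$ is slightly below $w$.

**Corollary 1.** *Let $1<E_{\min}<E_{\max}$, and suppose the seller observes this clipped demand. Over gross substitutes markets, the limit inferior of the optimal ratio as $\ell\to\infty$ is at least $1+(\mathsf X/w)^\rho(\lambda-1)$.*

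In [12], the fraction of revenue given up tends to zero as $\mathsf X\to w$. An extension of that guarantee to all gross substitutes markets of bounded elasticity must therefore rely on the rivals' behavior or on more feedback.

## 5 Learning with Sell-Out Feedback

Throughout this section, $\Gamma=\min\{\lambda,1+A\}$. We first suppose that the distribution of clearing points is known.

**Lemma 4.** *For every finitely supported distribution $F$ on $[0,\ell]$ there is a distribution $\mu$ on $[0,\ell]$ with the following property. For every choice of shapes $\kappa_y$, the curve $\bar f(q)=\mathbb E_{y\sim F}\,e^y\kappa_y(q-y)$ satisfies $\max\bar f\le\Gamma\int\bar f\,d\mu$.*

*Proof.* Define the worst-case revenue and the revenue from sold-out rounds by
$$L(q)=\mathbb E\,e^yK_b(q-y),\qquad S(q)=e^q\Pr[y\ge q].$$
Both depend only on $F$. Let $q^*$ maximize $L$, let $L^*=L(q^*)$, and put $D=\bar f-L\ge0$. Almost everywhere,
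$$L'=S-b(L-S)=E_{\max}S-bL,\qquad \bar f'\le S-a(\bar f-S)=E_{\min}S-a\bar f .$$
We eliminate $S$ by considering $G=D-\delta(L^*-L)$. It satisfies $\bar f-L^*\le G\le D$ and $G(0)\le D(0)=0$. Using $(1-\delta)b=a+\delta$,
$$G'=\bar f'-(1-\delta)L'\le\delta L-aD .\tag{2}$$

*The bound $\lambda$.* Let $a>0$. By (2), $G'\le\delta L^*-aG$, so $G\le\delta L^*/a$ throughout. Therefore $\bar f\le\lambda L^*\le\lambda\bar f(q^*)$, and the point mass at $q^*$ achieves the factor $\lambda$. This covers the case $\delta=0$.

*The bound $1+A$.* Let $\delta>0$ and $h=\max\bar f-L^*\ge0$. Write $G_+=\max\{G,0\}$. By (2),
$$(G_+^2/2)'\le\delta G_+L\le\delta DL .$$
Since $G_+$ starts at $0$ and reaches $h$, we obtain $\int_0^\ell DL\ge h^2/(2\delta)$.

Let $Z=\int_0^\ell L$, and let $\nu$ have density $L/Z$. By the Cauchy–Schwarz and AM–GM inequalities,
$$\int\bar f\,d\nu=\frac{\int L^2+\int DL}{Z}\ge\frac Z\ell+\frac{h^2}{2\delta Z}\ge\frac hA .$$
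Let $\mu$ play $q^*$ with probability $1/(1+A)$ and sample from $\nu$ otherwise. Then $(1+A)\int\bar f\,d\mu\ge L^*+h=\max\bar f$. ∎

For arbitrary sequences we use the standard bound for exponential weights.

**Fact 1.** *Let $\pi_t\propto\exp(\eta\sum_{s<t}h_s)$ on a set of $N$ points, where $\eta|h_t|\le1$. Then for every point $\beta$,*
$$\sum_th_t(\beta)\le\sum_t\langle\pi_t,h_t\rangle+\frac{\ln N}\eta+\eta\sum_t\langle\pi_t,h_t^2\rangle .$$

**Theorem 3.** *There is a sell-out algorithm, knowing only $E_{\min},E_{\max},R$ and $T$, such that for every sequence of revenue curves,*
$$\max_q\sum_tf_t(q)\le\Gamma\,\mathbb E\sum_tf_t(q_t)+3C\,T^{2/3}\ln^{1/3}(T+1)+2C,$$
*where $C=\Gamma E_{\max}R(1+\ell)$. Hence $\Gamma^*\le\min\{\lambda,1+A\}$ and $\Gamma_\rho\le1+\sqrt{\rho\ell/2}$.*

*Proof.* Let $U$ be the grid of points $u_j=j\ell/T$, $0\le j\le T$. For a benchmark $\beta\in U$ and a distribution $\mu$ on $[0,\ell]$, define the worst-case shortfall
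$$g(\beta,\mu,y)=\sup_\kappa\Big[e^y\kappa(\beta-y)-\Gamma\int e^y\kappa(q-y)\,d\mu(q)\Big].$$
We have $|g|\le\Gamma R$. The derivative of $e^y\kappa(q-y)$ in $y$ lies in $[0,E_{\max}R]$, so $g$ is $\Gamma E_{\max}R$-Lipschitz in $y$. As a supremum of continuous affine functions, $g$ is convex and weakly lower semicontinuous in $\mu$.

By Lemma 4, for every distribution $F$ on $U$ there is a $\mu$ with $\mathbb E_{y\sim F}\,g(\beta,\mu,y)\le0$ for all $\beta$. The set of distributions $\mu$ is convex and weakly compact. By the minimax theorem, for every distribution $\pi$ on $U$ there is thus a $\mu$ with
$$\mathbb E_{\beta\sim\pi}\,g(\beta,\mu,y)\le0\qquad\text{for all }y\in U.\tag{3}$$

Set $\gamma=(\ln(T+1)/T)^{1/3}$ and $\eta=\gamma^2/C$. In round $t$, take $\pi_t$ as in Fact 1 and choose $\mu_t$ satisfying (3) for $\pi_t$. With probability $1-\gamma$, sample $q_t$ from $\mu_t$. Otherwise *explore* by posting $u_j$, with $j$ uniform in $\{1,\dots,T\}$. Put
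$$h_t(\beta)=g(\beta,\mu_t,0)+\frac T\gamma\big[g(\beta,\mu_t,u_j)-g(\beta,\mu_t,u_{j-1})\big]\,\mathbf 1\{\text{explored and sold out}\}.$$

Let $\bar y_t$ be $y_t$ rounded down to $U$. Conditionally on the past, the mean of $h_t(\beta)$ telescopes to $g(\beta,\mu_t,\bar y_t)$. Moreover, $|h_t|\le C/\gamma$ and the conditional second moment is at most $C^2/\gamma$. Fact 1 and (3) give, for every $\beta\in U$,
$$\mathbb E\sum_tg(\beta,\mu_t,\bar y_t)\le\frac{\ln(T+1)}\eta+\frac{\eta TC^2}\gamma=2C\gamma T .$$
By definition, $f_t(\beta)-\Gamma\int f_t\,d\mu_t\le g(\beta,\mu_t,y_t)$. Rounding the clearing points costs at most $C$ in total, and so does rounding the benchmark. Exploration costs at most $\Gamma R\gamma T\le C\gamma T$. ∎

*Remark.* Without feedback, the optimal ratio for CES markets is $1+\rho\ell$, by a variant of the argument in [7]. Add to Lebesgue measure on $[0,\ell]$ an atom of mass $1$ at $0$ and an atom of mass $1/b$ at $\ell$. The total mass is $\ell+1/\rho$, and $K_b(\cdot-y)$ integrates to $1/\rho$ for every $y$. Sampling $q$ from the normalized measure thus earns at least $e^y/(1+\rho\ell)$. Conversely, swap the two atoms, weight the measure by $e^{-y}$, and draw one $y$ for all rounds, with shape $K_b$. Every price then earns exactly a $1/(1+\rho\ell)$ fraction of the expected optimum. Rounding and Lemma 2 transfer this bound to CES markets.

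## 6 Optimal Regret Rates

When the clearing point determines the revenue curve, the ratio is one. Even then, the bit does not give regret $O(\sqrt T)$.

**Theorem 4.** *Fix $\theta>0$ and $R>1$. Consider the iso-elastic curves with exponent $\theta$, or a market with one rival and one known CES buyer of exponent $\theta$ and sufficiently large budget. In either case:*

*a) The optimal regret of a sell-out algorithm is $\Omega(T^{2/3})$ and $O(T^{2/3}\log^{1/3}T)$.*

*b) The regret is $\Omega(\sqrt T)$ even if the whole curve is revealed after each round.*

*Both lower bounds also hold against the price that maximizes cumulative log-revenue.*

The value of the demand restores the rate stated in [12], up to logarithms. This is so even with several buyers, where log-revenue need not be concave.

**Theorem 5.** *Consider CES markets with any number of buyers and sellers, total budget at most $B$, and exponents at most $b$. There is an algorithm that knows only $B,b,R,T$, observes its own demand, and has regret $O(\sqrt T\log^2T)$. The constant depends only on $B$, $b$ and $R$.*

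## 7 Conclusion

Against arbitrary rivals, pricing by the sell-out bit loses a factor of order $\min\{\lambda,1+A\}$. The factor tends to $\lambda$ for wide price ranges and is asymptotic to $\sqrt{\frac\rho2\ln(R/r)}$ in CES markets. The loss comes entirely from discarding the quantity demanded.

Our bounds on $\Gamma_\rho$ differ by $\frac12\ln A+3$, and we do not know whether the logarithmic term is necessary. The sharp lower bound uses many buyers, so the constant for a fixed number of buyers remains open. It would also be useful to know how slowly the rivals must move for the bit to become sufficient.

# APPENDIX

## A Realizing the Curves in a Market

*Proof of Lemma 2.* For each curve with finite $v$, create a buyer with the curve's exponent and budget $e^y(1+e^{\theta(y-v)})$. By (1), she reproduces the curve exactly.

For each exponent occurring among the iso-elastic curves, create one buyer with a large budget $B>R$. Given $y$, choose $v$ so that she spends $e^y$ at $q=y$. As $B\to\infty$ we have $v\to-\infty$, and her spending converges to the iso-elastic curve in $C^2[0,\ell]$. Fix $B$ large enough.

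Each buyer values only our seller's good and the good of a separate rival, with equal weights. To present a given curve, let the prices of all other buyers' rivals tend to zero. Those buyers' spending on our good then tends to zero in $C^1$. Adjust the remaining rival's log-price $v$ so that total spending at $y$ is exactly $e^y$. The adjustment tends to zero, because (1) is continuous and strictly increasing in $v$. ∎

*Proof of Corollary 1.* Recall that $w=1$. Let $z_0=\ln(1/\mathsf X)/(1+b)$. Let $\kappa$ agree with $K_b$ up to $z_0$ and have logarithmic slope $-a$ afterwards. Both shapes have demand at most $\mathsf X$ beyond $z_0$. The clipped demand is therefore a function of $q$ and $y$, and Lemma 1 applies. Moreover,
$$\int_{\mathbb R}\kappa=\frac1\rho+\mathsf X^\rho\Big(\frac1a-\frac1b\Big)=\frac{1+\mathsf X^\rho(\lambda-1)}\rho .$$
Lemma 3 with $\kappa_u=\kappa$, $k=\sqrt\ell$ and $z=k/2$ gives the stated limit.

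After rounding, finitely many curves remain, and here they must be realized exactly. Extend each spending function $s$ to the left of its clearing point with logarithmic slope $-b$. Choose $B>\max_{[0,\ell]} s$ and a continuous nonincreasing $\varphi:\mathbb R\to[0,1]$ that equals $s/B$ on $[0,\ell]$ and vanishes on $[\ell+1,\infty)$.

Give this curve its own rival, with price $p'$, and a buyer with budget $B$ and unit expenditure function
$$c(p,p')=p'\exp\int_0^{\ln(p/p')}\varphi .$$
This function is nondecreasing and homogeneous of degree one. It is concave because $\partial c/\partial p=\varphi\,c/p$ is nonincreasing in $p$. It thus defines a homothetic utility. By Shephard's lemma the buyer spends $B\varphi(\ln(p/p'))$ on our good, so the two goods are gross substitutes. On $[0,\ell]$, her spending is $s$ when $p'=1$ and zero when $p'=e^{-\ell-1}$. ∎

## B Regret for a Known Family of Curves

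*Proof of Theorem 4.* In both settings the curve is a known function $f_y$ of the clearing point, and is Lipschitz in $y$. The upper bound follows from the proof of Theorem 3 with $\Gamma=1$ and $g=f_y(\beta)-\int f_y\,d\mu$. In place of Lemma 4, take the point mass at a maximizer of $\mathbb E_Ff_y$.

*Two close distributions.* Fix prices $1\le\tau_0<\tau_1<\tau_2<\tau_3\le R$. Let $s_j(p)$ be the spending function with clearing price $\tau_j$. In the iso-elastic case $s_j(p)=\tau_j^{1+\theta}p^{-\theta}$, so $s_j''>0$ and
$$\Delta=(s_1-s_0)(\tau_2)-(s_1-s_0)(\tau_3)>0 .$$
By the $C^2$ convergence in Appendix A, both properties also hold for a CES buyer with a large budget.

Give types $0$ and $1$ probability $\alpha$ each. Split the rest between types $2$ and $3$ so that prices $\tau_2$ and $\tau_3$ have the same expected revenue $V$. For $\alpha=0$ this has a solution with positive weights and $V=\tau_2$, because $s_2(\tau_3)<\tau_2<\tau_3$. So we can fix a small $\alpha>0$ with $V>\tau_1$.

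Expected revenue is at most $\tau_1$ on $[1,\tau_1]$. It is convex on $[\tau_1,\tau_2]$ and on $[\tau_2,\tau_3]$, and decreasing afterwards. Its maximum is therefore $V$.

Let $P_\pm$ move probability $\pm\epsilon$ from type $0$ to type $1$, and draw the rounds independently. For small $\epsilon$, the optimal prices are $p_+=\tau_2$ and $p_-=\tau_3$, and their expected revenues sum to $2V+\epsilon\Delta$. Hence the losses of any price under $P_+$ and $P_-$ are nonnegative and sum to at least $\epsilon\Delta$. Any price at most $\tau_1$ loses at least a constant $c>0$.

*Information.* The bit has the same law under $P_+$ and $P_-$ unless $p\in(\tau_0,\tau_1]$. There the Kullback–Leibler divergence is at most $c'\epsilon^2$. Let $N$ count the rounds with price in this interval.

If $\mathbb E_+N\ge1/(2c'\epsilon^2)$, the regret under $P_+$ is at least $c/(2c'\epsilon^2)$. Otherwise, by the chain rule and Pinsker's inequality, the two histories are within total variation distance $1/2$. The two regrets then sum to at least $\epsilon\Delta T/2$. Taking $\epsilon=T^{-1/3}$ proves (a).

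If the type is revealed, the divergence is $O(\epsilon^2)$ in every round. Taking $\epsilon$ to be a small multiple of $T^{-1/2}$ proves (b).

*The log-revenue benchmark.* The four log-revenue curves have slopes in $[-\theta,1]$ as functions of $q$. To the right of their clearing points, the slopes are at most some $-a_0<0$. Under $P_\pm$, append $mT$ rounds with clearing price $p_\pm$, where $m>\max\{\theta,1/a_0\}$ is a constant. Then $p_\pm$ uniquely maximizes cumulative log-revenue. No price earns more than $p_\pm$ in the added rounds, so both lower bounds persist. ∎

## C Learning from the Value of the Demand

*Proof of Theorem 5.* We may assume $T$ is large. Let $s_t$ be the spending function, $M=2(B+R)$, and $z_t(q)=(s_t(q)-e^q)/M\in[-\frac12,\frac12]$. Then
$$f_t(q)=e^q+M\min\{0,z_t(q)\},$$
and the seller observes $z_t(q_t)$.

We use three classical facts [6].

- A function bounded and analytic in a fixed complex neighborhood of an interval has degree-$d$ polynomial approximations with error $e^{-\Omega(d)}$ (Bernstein).
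- A $1$-Lipschitz function on $[-1,1]$ has degree-$d$ approximations with error $O(1/d)$ (Jackson).
- A degree-$d$ polynomial satisfies $\|P'\|_\infty\le d^2\|P\|_\infty$ on $[-1,1]$ (Markov).

*Approximation.* On the strip $|\operatorname{Im}q|\le\pi/(2b)$, each denominator in (1) has real part at least $1$. So $s_t$ is analytic there and $|s_t|\le B$. Hence $z_t$ is within $T^{-6}$ of a polynomial of degree $d=O(\log T)$ on $[0,\ell]$.

Let $J=\lceil\log_2T\rceil$. Differences of successive Jackson approximations give polynomials $P_0,\dots,P_J$ such that, on $[-1,1]$,
$$\deg P_j\le2^j,\qquad|P_j|=O(2^{-j}),\qquad\Big|\min\{0,z\}-\sum_jP_j(z)\Big|=O(1/T).$$
By Markov's inequality, $|P_j'|=O(T)$.

Let $V_j$ be the space of polynomials of degree at most $2^jd$, restricted to the grid $U$ of Theorem 3. Its dimension is $n_j\le2^jd+1$. The function $P_j\circ z_t$ is within $O(T^{-5})$ of an element of $V_j$.

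*The algorithm.* Let $\psi_j$ be a vector of basis functions of $V_j$. For a distribution $\mu$ on $U$ with invertible moment matrix, put
$$H_j^\mu(q,q')=\psi_j(q)^\top\big(\mathbb E_\mu\psi_j\psi_j^\top\big)^{-1}\psi_j(q').$$
Then $\mathbb E_{q'\sim\mu}H_j^\mu(q,q')\chi(q')=\chi(q)$ for $\chi\in V_j$, and $\mathbb E_{\mu\times\mu}(H_j^\mu)^2=n_j$. The Kiefer–Wolfowitz theorem [9] gives a distribution $\omega_j$ with $H_j^{\omega_j}(q,q)\le n_j$ for all $q\in U$.

Let $\gamma=T^{-1/2}\ln^2T\le\frac12$. With $\pi_t$ as in Fact 1, sample $q_t$ from $\mu_t=(1-\gamma)\pi_t+\frac\gamma{J+1}\sum_j\omega_j$ and set
$$h_t(q)=e^q+M\sum_{j=0}^JH_j^{\mu_t}(q,q_t)\,P_j(z_t(q_t)).$$

*Analysis.* Since $\mu_t\ge\gamma\omega_j/(J+1)$, we have $|H_j^{\mu_t}|\le(J+1)n_j/\gamma$. It follows that $|h_t|=O(dJ^2/\gamma)=O(\sqrt T\log T)$. With the reproducing identity and the approximation errors above, it also follows that the conditional mean of $h_t(q)$ is $f_t(q)+O(1/T)$.

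Finally, $\pi_t\le2\mu_t$, so Minkowski's inequality in $L^2(\mu_t\times\mu_t)$ gives
$$\mathbb E\langle\pi_t,h_t^2\rangle\le2\Big(R+\sum_jO\big(2^{-j}\sqrt{n_j}\big)\Big)^2=O(\log T).$$
Apply Fact 1 with $\eta=c/(\sqrt T\ln T)$ for a small constant $c$. Including the bias, the grid error and exploration, the regret is at most
$$\frac{\ln(T+1)}\eta+O(\eta T\log T)+\gamma RT+O(1)=O(\sqrt T\log^2T).\qquad∎$$
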